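# A Back Door theorem for sequential manipulations of Chain Event Graphs, with converses under overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thwaites's Back Door theorem gives sufficient conditions for identifying the effect of a singular manipulation of a Chain Event Graph (CEG). We extend it to manipulations which force any number of edges along a path, and prove two converses which rule out all other formulae and estimators. The converses concern estimation under overlap: the forced edges, but no others, have probabilities bounded away from zero.

The main converse treats uncoloured layered CEGs, observed through letters on their edges, in which the last edge settles the outcome and departures from the manipulated graph are recorded and permanent. Here two graphical conditions, checkable in quadratic time, hold exactly when the effect can be estimated uniformly at rate $n^{-1/2}$. When they hold they supply a Back Door formula. When they fail, no estimator improves on the rate $n^{-1/3}$, and this exponent is sharp. If the forced edges are also recognisable in the record, failure excludes uniform consistency altogether. The second converse treats a class of coloured CEGs whose records stop at departure.

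*Keywords:* Back Door theorem; Causal identifiability; Chain Event Graph; Minimax estimation; Overlap; Sequential manipulation

## 1. Introduction

A Chain Event Graph [21] describes a process in which the events that can happen next depend on those that have happened already. We ask when the effect of controlling such a process can be recovered from incomplete records of the uncontrolled process.

Building on [23], Thwaites [22] proved a Back Door theorem for *singular* manipulations, which intervene exactly once on each path. It gives two conditions under which a partition of the paths may be used for adjustment. He left open the treatment of non-singular manipulations, the automatic search for a partition, and necessary conditions for identifiability in terms of observable events. Yu and Smith [26] have since adapted his sufficient conditions to stochastic manipulations.

More is known for Bayesian Networks. There are complete criteria for identification [10,19], for adjustment [20], and for the sequential adjustment of Pearl and Robins [11,14]. These do not use context-specific structure. With such structure, deciding non-identifiability is NP-hard [25], although a complete algorithm exists when the contexts are values of observed root variables [13]. Context-specific sufficient conditions for a single treatment appear in [27]. The answer also depends on the positivity assumed [3], and identification need not give uniformly consistent estimation (compare [17]).

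We address each of Thwaites's three questions.

* Theorem 1 is a Back Door theorem for any CEG and any manipulation that forces edges. It contains Theorem 1 of [22].
* Theorem 2, the main result, is a converse for uncoloured layered CEGs with a final outcome, in which departures from the manipulated graph are recorded and permanent. Under overlap, whenever any method estimates the effect uniformly at the parametric rate, a Back Door formula does so too. Whether this happens is decided on the graph in quadratic time. Corollary 1 deduces that Thwaites's own theorem is complete in this class for manipulations of one whole layer.
* Theorem 3 is a converse which allows colours, under stated restrictions, when records stop at departure.

Section 2 sets up the notation. Section 3 gives the Back Door theorem and Section 4 the converses. Section 5 discusses their limits. Proofs are in Appendix A.

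## 2. Definitions and notation

A CEG $\mathcal C$ is a finite directed acyclic graph, possibly with parallel edges, with one root $w_0$ and one sink. Its non-sink vertices are called *positions*. They are partitioned into *stages*, and no path meets a stage twice. The edges leaving the positions of a stage are matched by *colour*. The CEG is *simple*, or uncoloured, if every stage is a single position [24].

A parameter $\theta$ assigns to each stage a strictly positive probability vector over its colours. The set of root-to-sink paths is $\Omega$, and the probability $\pi(\lambda)$ of a path is the product of its edge probabilities. We write $E$ for expectation under $\pi$. The events of passing through a vertex $v$, an edge $e$ and a subpath $\mu$ are $\Lambda(v)$, $\Lambda(e)$ and $\Lambda(\mu)$.

### 2.1. Manipulated CEGs

**Definition 1** (*Forcing manipulation*). A forcing manipulation specifies a set $M$ of positions and one *forced edge* leaving each $w\in M$. The other edges leaving $w$ are *exits*. The manipulation gives each forced edge probability one and changes nothing at positions outside $M$.

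A path or subpath is *compliant* if it contains no exit. The compliant members of $\Omega$ form the event $\Lambda_x$ and make up the manipulated graph $\hat{\mathcal C}$. We omit from $M$ any position which has no exit or is not in $\hat{\mathcal C}$. A path outside $\Lambda_x$ *departs* at the position where it first takes an exit. There is *no re-entry* if no path visits a position of $\hat{\mathcal C}$ after taking an exit.

Let $\theta_w$ be the unmanipulated probability of the forced edge at $w$. Let $T$ be the largest number of positions of $M$ on a compliant path. For an event $\Lambda_y$, the *effect* is its manipulated probability
$$\psi=\pi(\Lambda_y\parallel\Lambda_x).$$

### 2.2. Records and identifiability

The analyst sees a *record*, which is a function of the path. An event is *observable* if the record determines whether it occurs.

Fix $0<\varepsilon<1$. Let $\Theta_\varepsilon$ be the set of parameters satisfying *overlap*, meaning that $\theta_w\ge\varepsilon$ for all $w\in M$. In its closure $\overline\Theta_\varepsilon$, other edges may have probability zero.

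**Definition 2** (*Identifiability and risk*). The effect is *identifiable under overlap* if any two parameters in $\overline\Theta_\varepsilon$ with the same distribution of records have the same $\psi$. Its *minimax risk* is
$$R_n=\inf_{\tilde\psi}\ \sup_{\theta\in\Theta_\varepsilon}E\,|\tilde\psi-\psi|,$$
where the infimum is over all estimators based on $n$ independent records.

The risk of a fixed estimator is continuous in $\theta$, so the supremum is unchanged if taken over $\overline\Theta_\varepsilon$. Suppose two parameters in $\overline\Theta_\varepsilon$ have effects $\psi_0,\psi_1$ and record distributions $q_0,q_1$. Let $H^2=\sum(\sqrt{q_0}-\sqrt{q_1})^2$ be the squared Hellinger distance. Le Cam's two-point bound [28, Chapter 2] gives
$$R_n\ \ge\ \tfrac12\,|\psi_0-\psi_1|\,(1-\sqrt n\,H). \tag{2.1}$$
In particular, if the effect is not identifiable under overlap then $\inf_nR_n>0$, even though $R_n$ involves only strictly positive parameters.

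## 3. The Back Door theorem

Consider first a singular manipulation, with forced edge $e_w$ at $w$. Thwaites [22] requires of a partition $\{\Lambda_z\}$ that, for all $w$ and $z$,
$$\pi(\Lambda_z\mid\Lambda(w))=\pi(\Lambda_z\mid\Lambda(e_w)),\qquad
\pi(\Lambda_y\mid\Lambda(e_w),\Lambda_z)=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z). \tag{T}$$
He concludes that $\psi=\sum_z\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)\pi(\Lambda_z)$.

This formula credits each departing unit with the mean outcome of a group of compliant units. We let these groups overlap, and let them contain other departing units, which are credited in their turn.

### 3.1. Back Door systems

**Definition 3** (*Back Door system*). A *scheme* consists of

1. a partition $D_0,\dots,D_k$ of $\Omega$, empty cells being allowed, with $\Lambda_x\setminus\Lambda_y\subseteq D_0$ and $\Lambda_x\cap\Lambda_y\subseteq D_1$;
2. non-empty *donor events* $B_j\subseteq D_0\cup\dots\cup D_{j-1}$ for $2\le j\le k$.

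Put $B_{k+1}=\Omega$, $\eta_0=0$, $\eta_1=1$ and
$$\eta_j=\sum_{i<j}\pi(D_i\mid B_j)\,\eta_i\qquad(2\le j\le k+1). \tag{3.1}$$
The scheme is a *Back Door system* at $\theta$ if $\psi=\eta_{k+1}$.

The recursion is an event-based version of the iterated conditional expectations in Robins's g-formula [16]. Recursive borrowing between groups also appears in Chen's pattern graphs for missing data [2].

A *context* is a sequence $c=(w_1,\dots,w_t)$ of positions in $M$. Let $F_c$ be the event that these are the first $t$ positions of $M$ on the path, and that the forced edge is taken at each. Define $X_c$ in the same way, except that an exit is taken at $w_t$.

**Theorem 1** (*Back Door theorem*). *Take any CEG, forcing manipulation, event $\Lambda_y$ and parameter $\theta$. A scheme is a Back Door system at $\theta$ if some function $g:\Omega\to\mathbb R$, equal to $0$ on $D_0$ and to $1$ on $D_1$, satisfies*
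$$E(g\mid X_c)=E(g\mid F_c)\quad\text{for every context }c, \tag{3.2}$$
$$E(g\mid D_i\cap B_j)=E(g\mid B_i)\quad\text{for }2\le i<j\le k+1, \tag{3.3}$$
*whenever the conditioning events are non-empty.*

To recover Thwaites's theorem, take $D_0=\Lambda_x\setminus\Lambda_y$ and $D_1=\Lambda_x\cap\Lambda_y$. Give each cell $\Lambda_z\setminus\Lambda_x$ the donor event $\Lambda_z\cap\Lambda_x$, and put $g=\pi(\Lambda_y\mid\Lambda_x,\Lambda_z)$ on that cell. Then (3.3) is immediate. By (T), both sides of (3.2) at $w$ equal
$$\sum_z\pi(\Lambda_z\mid\Lambda(w))\,\pi(\Lambda_y\mid\Lambda_x,\Lambda_z).$$

### 3.2. Estimation from a Back Door system

Call a scheme a *usable* Back Door system if its cells and donor events are observable and there is a constant $K$ such that, at every $\theta\in\Theta_\varepsilon$, it is a Back Door system with $\pi(D_j)\le K\pi(B_j)$ for $2\le j\le k$. The inequality says that donors are available whenever they are needed. For a partition satisfying (T) it holds with $K=1/\varepsilon$.

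**Lemma 1.** *For a usable Back Door system, substituting sample frequencies in (3.1) gives*
$$R_n\le(1+K)^{k-1}\sqrt{(k+1)/n}.$$

## 4. Converses to the Back Door theorem

In this section $\mathcal C$ is *layered*: all members of $\Omega$ have the same length. The layer of a vertex is its distance from the root, and an edge belongs to the layer of the position it leaves. We also suppose that the last edge of a path determines whether it is in $\Lambda_y$. We can then split the sink of $\hat{\mathcal C}$ into two *terminals*, $y_1$ for $\Lambda_y$ and $y_0$ for its complement.

Each edge carries a *letter*, and until Section 4.3 the record of a path is its word of letters. Any edges may share a letter, including edges leaving the same position. Steps may therefore be hidden, coarsened, or recorded only after certain histories.

We say that *exits are marked* if no exit shares a letter with an edge of $\hat{\mathcal C}$ in its layer. The record then shows whether a path departs, and in which layer. Similarly, *forced edges are marked* if no forced edge shares a letter with an unforced edge of $\hat{\mathcal C}$ in its layer. Neither property reveals the position of the unit.

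For a vertex $v$ of $\hat{\mathcal C}$, let $m(v)$ be the manipulated probability of reaching $y_1$ from $v$. Let $g^*$ equal the indicator of $\Lambda_y$ on $\Lambda_x$, and equal $m(w)$ on paths departing at $w$.

**Lemma 2.** *If $\mu$ is a compliant path from the root to $v$, then $E(g^*\mid\Lambda(\mu))=m(v)$. Moreover $g^*$ satisfies (3.2).*

### 4.1. A converse for simple CEGs

**Definition 4** (*Gate*). The gate $\gamma(v)$ of a vertex of $\hat{\mathcal C}$ is defined backwards from the terminals. A terminal is its own gate. If all children of $v$ in $\hat{\mathcal C}$ have the same gate, that is also the gate of $v$. Otherwise $\gamma(v)=v$.

In the language of flow graphs [12], $\gamma(v)$ is the last post-dominator of $v$.

**Lemma 3.** *(a) Every compliant path from $v$ to a terminal passes through $\gamma(v)$, and $\gamma$ is constant on it up to and including that vertex. In particular $m(v)=m(\gamma(v))$.*

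*(b) If $\gamma(v)\ne\gamma(v')$, there are vertex-disjoint compliant paths from $v$ and $v'$ to different terminals.*

For $\lambda\in\Lambda_x$, let $\kappa(\lambda)$ be its terminal. If $\lambda$ departs at $w$, let $\kappa(\lambda)=\gamma(w)$. A path *uses* a non-terminal vertex $d$ if it reaches $d$ compliantly after visiting some $w\in M$ with $\gamma(w)=d$. Our conditions are the following.

* **(G1)** Paths with the same record have the same value of $\kappa$.
* **(G2)** If a path uses $d$, then every path with the same record passes through $d$.

They suggest a scheme, which we call the *gate scheme*. Take $D_0=\{\kappa=y_0\}$ and $D_1=\{\kappa=y_1\}$. For each non-terminal $d\in\gamma(M)$, in order of decreasing layer, take
$$D_d=\{\kappa=d\},\qquad B_d=\{\text{paths having the same record as some path that uses }d\}.$$

**Theorem 2** (*Completeness*). *Let $\mathcal C$ be a simple layered CEG in which the last edge determines $\Lambda_y$. Take a forcing manipulation with marked exits and no re-entry. The following are equivalent.*

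1. *Conditions (G1) and (G2) hold.*
2. *There is a usable Back Door system.*
3. $R_n=O(n^{-1/2})$.
4. $\liminf_n n^{1/3}R_n=0$.

*If forced edges are also marked, these are equivalent to:*

5. *The effect is identifiable under overlap.*

*Under (G1) and (G2) the gate scheme is a usable Back Door system, with $K=\varepsilon^{-T}$. This last assertion remains true with colours and with re-entry.*

For singular manipulations we obtain a converse to Thwaites's theorem in its original form.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $M$ is one whole layer. Then the effect is identifiable under overlap if and only if $\Lambda_x\cap\Lambda_y$ is observable and some partition into observable events satisfies (T) throughout $\Theta_\varepsilon$. In that case one may partition the paths by the gate of the position at which they meet $M$.*

### 4.2. Checking the conditions

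In the setting of Theorem 2 the conditions can be checked in time $O(|E(\mathcal C)|^2)$. Compute the gates by Definition 4, and give departed paths a sink of their own. Form the graph whose vertices are pairs of vertices in one layer and whose edges are pairs of edges with the same letter. Delete everything not on a path from $(w_0,w_0)$ to the last layer. The remaining paths are exactly the pairs of paths with equal records.

Condition (G1) fails precisely when this graph contains the vertex $(y_0,y_1)$, or a pair of exits from positions with different gates.

For (G2), run one search from all pairs $(w,v)$ with $w\in M$. Follow only edges whose first component is compliant, and stop wherever the first coordinate is its own gate. Condition (G2) fails precisely when the search stops at a pair $(d,v')$ with $d$ non-terminal and $v'\ne d$.

**Example 1** (*Two courses of treatment*). A disease has one mild form, $w_1$, and two severe forms, $w_2$ and $w_3$. The three edges from the root share a letter.

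A first course of treatment leads from $w_1$ to $w_4$, and from $w_2$ and $w_3$ to $w_5$, all with the letter *treated*. From $w_4$ the response is *quick*, leading to $w_6$, or *slow*, leading to $w_7$. From $w_5$ the response is *none*, leading to $w_7$. At $w_6$ the patient is discharged to $w_8$, while at $w_7$ a second course leads to $w_9$; these two edges have different letters. Both $w_8$ and $w_9$ lead to a recorded binary outcome.

We force both courses, so $M=\{w_1,w_2,w_3,w_7\}$. Exits are marked and lead to the sink through chains of single edges. The exit from $w_1$ has one letter and those from $w_2,w_3$ share another.

Here $\gamma(w_1)=w_4$ and $\gamma(w_2)=\gamma(w_3)=\gamma(w_7)=w_9$, and both conditions hold. Let $D_2$ be departure at $w_2$, $w_3$ or $w_7$, and $D_3$ departure at $w_1$. Then
$$\eta_2=\pi(\Lambda_y\mid\Lambda(w_9)),\qquad
\eta_3=\pi(\Lambda_x\cap\Lambda_y\mid\Lambda(w_4))+\pi(D_2\mid\Lambda(w_4))\,\eta_2,$$
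$$\psi=\pi(\Lambda_x\cap\Lambda_y)+\pi(D_2)\eta_2+\pi(D_3)\eta_3 .$$
If the records do not distinguish *slow* from *none*, (G2) fails at $w_4$. Then no estimator of $\psi$ is uniformly consistent.

**Example 2** (*An intermediate rate*). Let $M=\{w_1\}$ in the following graph. The exit leads to the sink through a chain of single edges.

| Position | Outgoing edges, with letters |
|---|---|
| $w_0$ | $o$ to $w_1$; $o$ to $w_2$ |
| $w_1$ | $x$ to $w_3$ (forced); $*$ (exit) |
| $w_2$ | $x$ to $w_4$ |
| $w_3$ | $a$ to $w_5$; $b$ to $w_6$ |
| $w_4$ | $a$ to $w_6$ |
| $w_5$ | $0$ to $y_0$ |
| $w_6$ | $0$ to $y_0$; $1$ to $y_1$ |

The forced edge is not marked. The record $oxa0$ violates (G2) at $w_3$.

**Proposition 1.** *In Example 2 the effect is identifiable under overlap, and $R_n$ has exact order $n^{-1/3}$.*

Thus the exponent in statement 4 cannot be improved, and the extra hypothesis for statement 5 cannot be dropped.

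### 4.3. A converse for coloured CEGs

Now let records be *stopped*: a departing path reports its letters before the first exit, followed only by a special symbol $*$. Re-entry is allowed. Suppose that forced edges are marked and that $\Lambda_x\cap\Lambda_y$ is observable. Suppose also that the stages, restricted to the positions of $\hat{\mathcal C}$, satisfy the following.

* **(S1)** Each stage lies in one layer.
* **(S2)** A stage which meets $M$ is contained in $M$, and its forced edges have one colour.
* **(S3)** Consider a stage outside $M$ which has several positions and lies before the last layer meeting $M$. Edges leaving this stage with the same letter have the same colour.

So hidden steps before the last intervention are uncoloured, while fully recorded steps may share stages. For a word $\sigma$, let $W(\sigma)$ be the set of positions of $M$ reached from the root by compliant paths with word $\sigma$.

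**Theorem 3** (*Completeness for stopped records*). *Under the assumptions of this subsection, the following are equivalent.*

1. *For each $\sigma$, either $W(\sigma)$ lies in one stage, or $m(w)$ is the same function of $\theta$ for all $w\in W(\sigma)$.*
2. *There is a usable Back Door system.*
3. $R_n=O(n^{-1/2})$.
4. *The effect is identifiable under overlap.*

*They can be decided in polynomial time. If they fail, then $R_n\ge\frac{1-\varepsilon}{2(1+\varepsilon)}$ for every $n$.*

The sufficiency of the two alternatives in statement 1 is familiar from propensity scores [18] and prognostic scores [9]. The theorem shows that in this class they exhaust the possibilities.

## 5. Discussion

Theorem 2 also says something about layered CEGs with colours or re-entry. Erase the colours and give departed units a separate copy of the graph. This enlarges the model and leaves (G1) and (G2) unchanged. When the conditions fail, any estimator attaining the parametric rate uniformly in the original model must therefore rely on a colour or on a re-entry.

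Such reliance can succeed, as in Example 4 of [22], which has both features. Theorem 1 covers that example, but we have not proved a converse for general colourings, or for re-entry with complete records.

Identifiability under overlap is also a stronger requirement than identifiability over strictly positive parameters alone, which we do not characterise. The Front Door formula, for example, conditions on events whose probabilities overlap does not control.

Finally, a stochastic manipulation with known new probabilities is a mixture of forcing manipulations, obtained by drawing the forced edges independently. Our sufficient conditions can be applied to each component. The converses for such mixtures remain open.

## Appendix A

**Proof of Theorem 1.** Let $\pi_t$ be the distribution obtained by forcing the edges at the first $t$ positions of $M$ that a unit meets, and let $E_t$ be its expectation. Then $\pi_0=\pi$, and $\pi_T$ is the manipulated distribution.

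For $c=(w_1,\dots,w_t)$ put $\omega_c=(\theta_{w_1}\cdots\theta_{w_{t-1}})^{-1}$. On $F_c\cup X_c$ we have $\pi_{t-1}=\omega_c\pi$. We have $\pi_t=\omega_c\pi/\theta_{w_t}$ on $F_c$, and $\pi_t=0$ on $X_c$. Outside these events, taken over all contexts of length $t$, the two distributions agree. Since $\pi(F_c)(\theta_{w_t}^{-1}-1)=\pi(X_c)$, condition (3.2) gives
$$E_tg-E_{t-1}g=\sum_{|c|=t}\omega_c\,\pi(X_c)\{E(g\mid F_c)-E(g\mid X_c)\}=0.$$
On $\Lambda_x$ the function $g$ is the indicator of $\Lambda_y$. Hence $Eg=E_Tg=\psi$.

Next, $E(g\mid B_j)=\eta_j$ by induction on $j\ge2$. Indeed (3.3) and the values of $g$ on $D_0,D_1$ give
$$E(g\mid B_j)=\sum_{i<j}\pi(D_i\mid B_j)E(g\mid D_i\cap B_j)=\sum_{i<j}\pi(D_i\mid B_j)\eta_i .$$
Taking $j=k+1$ gives $\psi=\eta_{k+1}$. □

**Proof of Lemma 1.** Let $\tilde\pi$ be the empirical distribution. Compute $\tilde\eta_j\in[0,1]$ from it by (3.1), putting $\tilde\eta_j=0$ if $\tilde\pi(B_j)=0$. In all cases $\sum_i\tilde\pi(D_i\cap B_j)(\tilde\eta_j-\tilde\eta_i)=0$. Therefore
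$$\pi(B_j)(\tilde\eta_j-\eta_j)=\sum_{i<j}(\pi-\tilde\pi)(D_i\cap B_j)(\tilde\eta_j-\tilde\eta_i)+\sum_{2\le i<j}\pi(D_i\cap B_j)(\tilde\eta_i-\eta_i).$$
The first sum has expected absolute value at most $\sum_i\sqrt{\pi(D_i\cap B_j)/n}\le\delta$, where $\delta=\sqrt{(k+1)/n}$. So the numbers $a_j=\pi(B_j)E|\tilde\eta_j-\eta_j|$ satisfy $a_j\le\delta+K\sum_{2\le i<j}a_i$. Hence $a_j\le(1+K)^{j-2}\delta$. Take $j=k+1$. □

**Proof of Lemma 2.** Use backward induction on $v$. The claim is clear at the terminals. For $v\notin M$, average over the children. For $v\in M$, the head of the forced edge has the same value of $m$ as $v$, so the expectation is $\theta_vm(v)+(1-\theta_v)m(v)$.

If $c$ ends at $w$, then $g^*=m(w)$ on $X_c$. Also $F_c$ is a disjoint union of events $\Lambda(\mu)$, with $\mu$ compliant and ending with the forced edge of $w$. Both sides of (3.2) therefore equal $m(w)$. □

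**Proof of Lemma 3.** Part (a) follows from Definition 4 by backward induction.

For (b) we use the pebbling method for disjoint paths in acyclic graphs [8,15]. Place pebbles on $v$ and $v'$. Repeatedly choose a pebble, not on a terminal, whose layer is no later than that of the other. Move it to a child in $\hat{\mathcal C}$ whose gate differs from the gate of the other pebble. This is possible because the children either all inherit the current gate or have at least two gates between them.

The pebbles always have different gates, so they finish on different terminals. Neither leaves a layer before the other has reached it. If their paths shared a vertex they would therefore occupy it simultaneously, which is impossible. □

**Proof of Theorem 2.**

*Step 1: statement 1 implies statement 2.* This step uses neither simplicity nor the absence of re-entry. The cells of the gate scheme are observable by (G1), and its donor events are observable by definition.

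Let $L_d$ be the set of words of the root-to-$d$ segments of paths using $d$. We claim that
$$B_d=\bigcup\{\Lambda(\mu):\ \mu\text{ is a compliant root-to-}d\text{ path with word in }L_d\}. \tag{A.1}$$
A member of $B_d$ passes through $d$ by (G2), and is compliant up to $d$ because exits are marked. This gives one inclusion. Conversely, given a path on the right, replace its initial segment by one with the same word which uses $d$. The record is unchanged, which gives the other inclusion.

A position of $M$ has one child in $\hat{\mathcal C}$, so it is never its own gate. Thus $d\notin M$, and on $B_d$ the vertex $\kappa$ lies in a later layer than $d$. So the gate scheme is a scheme.

By Lemma 3(a), $g^*=m(\kappa)$. By (A.1) and Lemma 2, $E(g^*\mid B_d)=m(d)$. Hence $g^*$ satisfies all the hypotheses of Theorem 1.

Every path in $D_d$ compliantly reaches a position $w\in M$ with $\gamma(w)=d$. From the first such position, the manipulated process reaches $d$ with certainty. The unmanipulated process therefore reaches $d$ compliantly with probability at least $\varepsilon^T$. Thus $\pi(B_d)\ge\varepsilon^T\pi(D_d)$.

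Statement 2 implies 3 by Lemma 1. Statement 3 implies 4, and also 5 by (2.1). It remains to prove the lower bounds when (G1) or (G2) fails.

*Step 2: conventions.* If two paths with the same record meet at a vertex, exchanging their segments before or after it preserves the record. We call this *splicing*. Put $\rho=1-\varepsilon$.

We specify parameters by giving weights to a few paths. At each position left by a path of positive weight, edge probabilities are proportional to the total weights on the edges. Elsewhere they are chosen arbitrarily subject to overlap. This is permitted because $\mathcal C$ is simple.

If the weighted paths are complete, and no two of them separate after merging, their probabilities are proportional to their weights. In every construction the weight on exits at a position of $M$ will be at most $\rho$ times that on the forced edge. Since $1/(1+\rho)\ge\varepsilon$, the parameters lie in $\overline\Theta_\varepsilon$.

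*Step 3: (G1) fails.* Let $\lambda,\lambda'$ have equal records and different values of $\kappa$. If they are compliant, the point masses on them have the same record distribution and different effects.

Otherwise they depart in the same layer, at positions $w,w'$ with different gates. Splice so that they agree up to their last common position before departure, and again from their first meeting after departure. With no re-entry, their later positions lie outside $\hat{\mathcal C}$.

By Lemma 3(b), extend their segments ending at $w,w'$ by disjoint compliant paths to different terminals. Give each extended path weight 1. Give weight $\rho$ to $\lambda$ in one parameter and to $\lambda'$ in the other. The record distributions agree, while the effects are $1/(2+\rho)$ and $(1+\rho)/(2+\rho)$ in some order. So the effect is not identifiable under overlap, and statement 4 fails by (2.1).

*Step 4: the configuration when (G1) holds and (G2) fails.* Let $\lambda$ use $d=\gamma(w)$, with $w\in M$ on $\lambda$. Let $\lambda'$ have the same record and avoid $d$. It is compliant up to the layer of $d$, so by Lemma 3(a) it misses the whole segment of $\lambda$ from $w$ to $d$. The last common position $b$ before the layer of $d$ therefore precedes $w$. Splice so that the paths agree up to $b$.

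Define vertices $u\in\lambda$ and $u'\in\lambda'$ as follows.

* If the paths share a vertex of $\hat{\mathcal C}$ after the layer of $d$, possibly a terminal, let $u=u'$ be the first.
* Otherwise (G1) shows that they depart, at distinct positions $u,u'$ of one layer with $\gamma(u)=\gamma(u')$. Splice so that they agree from their first meeting after departure.

In both cases $u$ is later than $d$, so $\gamma(u)\ne d=\gamma(d)$. Lemma 3(b) gives disjoint compliant paths $R$ from $d$ and $Q$ from $u$ to different terminals. Replacing $\Lambda_y$ by its complement if necessary, suppose that $R$ ends at $y_1$.

If $u=u'$, replace the parts of $\lambda,\lambda'$ after $u$ by $Q$, and put $Q'=Q$. If $u\ne u'$, let $Q'$ be a compliant path from $u'$ which follows $Q$ once it meets it. It does so at or before $\gamma(u)$. Any earlier vertex of $Q'$ has gate $\gamma(u)\in Q$, so it cannot lie on $R$. Thus $R$ avoids both $Q$ and $Q'$.

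Let $a$ be the last vertex of $R$ on $\lambda$. Then $b,w,a,u$ are distinct and occur on $\lambda$ in that order. Finally, at each position outside $\hat{\mathcal C}$ fix one outgoing edge, consistently with $\lambda$ and $\lambda'$. All departing paths below follow these edges.

For $0<h\le\frac12$ and $t\in\{0,1\}$ consider the following weights. When $u=u'$ some rows describe the same path, and their weights are added.

| Path | Weight |
|---|---|
| $\lambda$ up to $w$, then an exit | $\rho h$ |
| $\lambda$ up to $a$, then $R$ | $h$ |
| $\lambda$ up to $u$, then $Q$ | $h$ |
| $\lambda$ | $t\rho h$ |
| $\lambda'$ | $\rho(1-th)$ |
| $\lambda'$ up to $u'$, then $Q'$ | $1$ |

The combined weight of $\lambda$ and $\lambda'$ does not depend on $t$. Put
$$f_t=\frac{2+\rho+t\rho}{2+t\rho},\qquad\text{so that}\qquad f_0-f_1=\frac{\rho^2}{2(2+\rho)}>0.$$

*Step 5: $R$ avoids $\lambda'$ after $a$.* No two listed paths separate after merging. Their probabilities are their weights divided by the total $N$, which does not depend on $t$. So the two record distributions coincide.

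Under the manipulation, a unit follows $\lambda$ out of $b$ with probability $(2+\rho+t\rho)h/N$. It then reaches $a$, where it takes $R$ with probability $1/(2+t\rho)$. All other manipulated paths end at $y_0$. Hence $\psi_t=hf_t/N$. The effect is not identifiable under overlap, and statement 4 fails.

*Step 6: $R$ meets $\lambda'$ after $a$.* Let $z$ and $z'$ be the first and last such meetings. They precede $u'$, because $R$ avoids $Q'$. After $z'$, the path $R$ avoids $\lambda,\lambda',Q,Q'$.

Suppose first that forced edges are marked. Then $\lambda'$ visits some $w'\in M$ in the layer of $w$, and $b,w',z',u'$ are distinct and occur on $\lambda'$ in that order. Step 5 applies with $\lambda',w',z',u',Q'$ exchanging roles with $\lambda,w,a,u,Q$. Together with Steps 3 and 5, this proves that statement 5 implies statement 1.

In general, modify the table in two ways. Cut the path in its second row short at $z$. Add the path "$\lambda'$ up to $z'$, then $R$" with weight 1. Define edge probabilities from the weights as before. The total weight is now $N=(2+\rho)(1+h)$, and the weight leaving $b$ along $\lambda'$ is $S_t=2+\rho-t\rho h$.

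The only merger followed by a separation is at $z$. So the complete paths in the table have probability equal to weight divided by $N$. The remaining probability $h/N$ arrives at $z$ from $a$. It is then divided among the continuations through $R$, $Q'$ and $\lambda'$ in the proportions
$$\frac1{S_t},\qquad\frac1{S_t},\qquad\frac{\rho(1-th)}{S_t}.$$
The resulting probabilities have exact order $h$ and change by $O(h^2)$ with $t$. Once $\lambda$ and $\lambda'$ are merged into one event, no other probability changes. Passing to records cannot increase Hellinger distance, so $H^2=O(h^3)$.

Under the manipulation, a unit reaches $z'$ with probability $(S_t+hf_t)/N$, and takes $R$ there with probability $1/S_t$. Hence
$$\psi_t=\frac1N\Bigl(1+\frac{hf_t}{S_t}\Bigr),\qquad
\psi_0-\psi_1=\frac{f_0-f_1}{(2+\rho)^2}\,h+O(h^2).$$
Take $h=cn^{-1/3}$ with $c>0$ sufficiently small. Then (2.1) gives $R_n\ge c'n^{-1/3}$ for all $n$, with $c'>0$. Thus statement 4 fails whenever statement 1 does. □

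**Proof of Corollary 1.** Every edge of $\hat{\mathcal C}$ leaving the layer $M$ is forced, so forced edges are marked. The event $\Lambda_x$ is observable because exits are marked. A partition as described therefore gives a usable Back Door system, by Section 3, and so gives identifiability.

Conversely, suppose that (G1) and (G2) hold. By (G1), $\Lambda_x\cap\Lambda_y$ is observable. Let $\lambda,\lambda'$ have equal records and meet $M$ at $w,w'$. We show that $\gamma(w)=\gamma(w')$. If the paths depart, or both gates are terminals, this is (G1).

Otherwise we may suppose that $d=\gamma(w)$ is non-terminal and lies in a layer no later than that of $\gamma(w')$. By (G2), $\lambda'$ passes through $d$, after $w'$ and no later than $\gamma(w')$. Lemma 3(a) gives $\gamma(w')=\gamma(d)=d$.

So the partition by gates is observable. It is determined by the position in $M$, which gives the first equation of (T). On the cell with gate $d$, both sides of the second equation equal $m(d)$ whenever they are defined. □

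**Proof of Proposition 1.** The lower bound follows from Theorem 2. By (2.1), the upper bound will imply identifiability.

Put $s=\pi(\Lambda(w_3))$, $s'=\pi(\Lambda(w_4))$ and $\nu=1-s-s'$. Then $\nu$ is the probability of departure, and $\nu\le s/\varepsilon$. Let $\alpha$ be the probability of the edge $b$ at $w_3$, and $\beta$ that of the edge $1$ at $w_6$. The records containing $b1$, $b$ and $a1$ have total probabilities $A=s\alpha\beta$, $B=s\alpha$ and $C=s'\beta$ respectively. We have
$$\psi=A+C+A\nu/s,\qquad s'A=BC.$$

Take a second parameter in $\Theta_\varepsilon$, denoted by bars, whose record distribution is at Hellinger distance $H\le1$. The square root of the probability of any observable event changes by at most $H$, so the probability itself changes by at most $2H$.

If $A\le H^{2/3}$, then $\bar A\le4H^{2/3}$, and both values of $A\nu/s$ are at most $4H^{2/3}/\varepsilon$. If $A>H^{2/3}$, then
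$$\sqrt A\,\bigl|\sqrt{s'}-\sqrt{\bar s'}\bigr|\le\bigl|\sqrt{BC}-\sqrt{\bar B\bar C}\bigr|+\bigl|\sqrt A-\sqrt{\bar A}\bigr|\le3H.$$
So $|s'-\bar s'|\le6H^{2/3}$ and $|s-\bar s|\le8H^{2/3}$. The function $A\nu/s$ has bounded derivatives on the convex set $\{s>0,\ 0\le A\le s,\ 0\le\nu\le s/\varepsilon\}$. In both cases, and trivially when $H>1$,
$$|\psi-\bar\psi|\le C_\varepsilon H^{2/3}.$$

We turn this into an estimator by minimum distance, in the spirit of [7]. There are five records, so the Hellinger distance $H_n$ between their empirical and true distributions satisfies $EH_n^2\le5/n$. Choose a parameter in $\Theta_\varepsilon$ minimising the distance to the empirical distribution to within $n^{-1/2}$, and report its effect. Its distance from the truth is at most $2H_n+n^{-1/2}$. Jensen's inequality gives risk $O(n^{-1/3})$. □

**Proof of Theorem 3.** Suppose that statement 1 holds. Take $D_0=\Lambda_x\setminus\Lambda_y$ and $D_1=\Lambda_x\cap\Lambda_y$. For each $\sigma$ with $W(\sigma)\ne\emptyset$, in order of decreasing length, let $D_\sigma$ be the event that the record is $\sigma*$. Let $B_\sigma$ be the event that the record begins with $\sigma$ followed by the letter of a forced edge in that layer. This is an observable scheme, and $\pi(D_\sigma)\le\pi(B_\sigma)/\varepsilon$.

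Each $D_\sigma$ corresponds to a single record, so it is contained in or disjoint from each donor event. By Lemma 2 and Theorem 1 it is therefore enough to show that $E(g^*\mid D_\sigma)=E(g^*\mid B_\sigma)$. Let $p_w$ be the probability of reaching $w\in W(\sigma)$ compliantly with word $\sigma$. The two expectations are
$$\frac{\sum p_w(1-\theta_w)m(w)}{\sum p_w(1-\theta_w)}\qquad\text{and}\qquad\frac{\sum p_w\theta_wm(w)}{\sum p_w\theta_w}.$$
They agree if either $\theta_w$ or $m(w)$ is constant on $W(\sigma)$. So statement 1 implies 2. Statements 3 and 4 follow in turn by Lemma 1 and (2.1).

Now suppose that statement 1 fails at $\sigma$. If two functions on a set are both non-constant, some pair of points is separated by both. Hence there are $w,w'\in W(\sigma)$ in different stages with $m(w)\not\equiv m(w')$.

The difference $m(w)-m(w')$ is affine in each stage vector, and by (S1) it involves only later layers. It is therefore non-zero for some choice of point masses in those layers, with all forced edges there having probability one. Fix such a choice, say with $m(w)=1$ and $m(w')=0$.

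Take compliant paths to $w,w'$ with word $\sigma$, spliced to agree up to their last common position $b$. They leave $b$ by different compliant edges with the same letter. So $b\notin M$, and by (S3) no other position of $\hat{\mathcal C}$ shares its stage. Give these two edges probabilities $p$ and $1-p$. Give all other edges of the two paths probability one, which is consistent by (S1)–(S3).

Compare the choices
$$(p,\theta_w,\theta_{w'})=\Bigl(\frac{\varepsilon}{1+\varepsilon},1,\varepsilon\Bigr)\qquad\text{and}\qquad\Bigl(\frac1{1+\varepsilon},\varepsilon,1\Bigr).$$
Under both, each of the two compliant paths has probability $\varepsilon/(1+\varepsilon)$, and the record $\sigma*$ has the remainder. Since $\psi=p$, statement 4 fails, and (2.1) gives the stated bound.

Finally, the pairs $w,w'$ lying in a common $W(\sigma)$ are found by a search over pairs of compliant edges with equal letters. Contract the forced edges of $\hat{\mathcal C}$ and replace each remaining stage by a chain of binary tests. By (S1) the result is an ordered binary decision diagram. Two functions $m(w),m(w')$ coincide exactly when the Boolean functions at the corresponding nodes do. Equality of these functions is decided in polynomial time by Bryant's reduction algorithm [1]. □
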